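\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dtv}{D_{\mathrm{TV}}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\Kb}{\bar K}
\newcommand{\eps}{\varepsilon}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\crit}{\operatorname{crit}}

\title{Rethinking the Aggregation--Estimation Tradeoff:\\
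The Minimax Cost of Subjectivity in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-label training aims to recover a distribution of human responses from one answer per context. Wang, Chen and Wen bound the total variation error of their method, SALT, by $(L^d\Keff/n)^{1/(d+2)}$, where $L$ is a Lipschitz constant, $d$ is the dimension of the contexts and $\Keff$ is the effective number of actions. The constants hide the dimension, and the bound is uninformative until $n$ is exponential in $d$. We replace this tradeoff by one that is sharp in all parameters at once. For Gaussian contexts and for uniform contexts on the cube, we determine the minimax context-averaged error up to universal constants, for every $n$, $d$, $L$, number of actions $K$ and bound $\Kb\ge2$ on $\Keff$. One estimator attains it without knowing $L$ or $\Kb$, and its guarantee extends to every Lipschitz image of a Gaussian law. For large $n$ the gain over the SALT bound is a factor of order $d/\sqrt{\min\{d,K\}}$. For subexponential $n$, where neighborhood pooling has constant error, a cube-root rate appears: error $O(\eps)$ is reached with $\Kb\eps^{-2}(ed)^{L^2\Kb/\eps^3}$ samples however many actions there are, and the order of this exponent is optimal. We also find the high-dimensional rate under other measures of subjectivity, including Shannon entropy.
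\end{abstract}

\section{Introduction}

A simulator of human behavior should reproduce the distribution of a person's answers, although the data usually contain one answer for each person and question. \citet{wang2026} address this with Subjectivity-Adaptive soft-Label Training (SALT), which averages the answers recorded within a radius $r$ of each context. Their main theorem balances a bias $Lr$ against a statistical error $\sqrt{\Keff/(nr^d)}$ and obtains the rate $(L^d\Keff/n)^{1/(d+2)}$.

When $d$ is small, this is the familiar nonparametric rate. Persona embeddings, however, have many dimensions: the experiments of \citet{wang2026} have $d=28$ and $165$ training answers per question. Once $d$ exceeds $\log n$, the factor $(\Keff/n)^{1/(d+2)}$ is of constant order. The bound then promises no accuracy, and it suggests that subjectivity hardly affects the difficulty of the problem.

We show that accurate estimation is possible in this regime and that subjectivity governs its cost. A Lipschitz response distribution spread over $j$ actions can move in about $j$ independent directions at once. The degree of the polynomials needed to describe it therefore grows with $j$, and this degree is the exponent of $d$ in the sample size. A bound $\Keff\le\Kb$ still allows a mass $\eps$ to be spread over about $\Kb/\eps$ actions, which leads to the exponent $L^2\Kb/\eps^3$.

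We make three contributions. (i)~We prove a new tradeoff, with constants free of the dimension, for an estimator that needs no oracle tuning (Theorem~\ref{thm:main}). (ii)~We prove a matching lower bound for all values of the parameters, with no logarithmic gap (Theorem~\ref{thm:minimax}). (iii)~We determine the high-dimensional rate under any constraint on subjectivity that is preserved when responses become more concentrated (Theorem~\ref{thm:profile}). The results concern the error averaged over contexts and use an assumption on the law of the contexts; Appendix~\ref{app:limits} discusses both points.

\section{Preliminaries}

\subsection{Formulation}

We work with contexts that share $K\ge2$ actions. The contexts lie in a Polish metric space $(\cX,\mathrm{dist})$, and the target is a map $x\mapsto\phi^*(\cdot\mid x)$ into the simplex $\Delta_K$. We observe $n$ independent pairs $(X^i,a^i)$ with $X^i\sim\mu$ and $a^i\sim\phi^*(\cdot\mid X^i)$. Write $\dtv(p,p')=\frac12\|p-p'\|_1$, write $|\cdot|$ for the Euclidean norm, and let $\gamma$ be the standard Gaussian measure on $\R^d$. The smoothness assumption is that of \citet{wang2026}.

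\begin{assumption}[Lipschitz responses]\label{ass:lip}
For some $L>0$ and all $x,x'$, we have $\dtv(\phi^*(\cdot\mid x),\phi^*(\cdot\mid x'))\le L\,\mathrm{dist}(x,x')$.
\end{assumption}

We express intrinsic dimension through $d$ latent factors.

\begin{assumption}[Latent dimension $d$]\label{ass:design}
There are a known $1$-Lipschitz map $T:\R^d\to\cX$ and a known $B\ge1$ such that $1/B\le d\mu/d\nu\le B$, where $\nu$ is the image of $\gamma$ under $T$. The density $d\mu/d\nu$ may be unknown.
\end{assumption}

Admissible laws $\nu$ include Gaussian laws of rank $d$ with covariance at most the identity, the uniform law on $[0,1]^d$, and all densities $e^{-V}$ with $\nabla^2V\succeq I$ \citep{caffarelli2000}. Any other Lipschitz constant of $T$ can be absorbed into $L$. We call $\nu$ \emph{standard} if it is $\gamma$ on $\cX=\R^d$ or the uniform law on $\cX=[0,1]^d$, with the Euclidean distance. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend on $B$ only. They are universal when $\mu=\nu$.

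\subsection{The Estimation Target}

The ideal objective of \citet{wang2026} averages the error over contexts. Accordingly, for a fresh context $X\sim\mu$, put
\[
R(\hat\phi)=\E\,\dtv\bigl(\hat\phi(\cdot\mid X),\phi^*(\cdot\mid X)\bigr).
\]
For $\cP\subseteq\Delta_K$, the minimax risk $R^*(\cP)$ is the infimum over estimators of the supremum of $R(\hat\phi)$ over all $L$-Lipschitz targets with values in $\cP$. A model $\phi_\theta$ trained on the soft labels $\hat\phi$ has optimization error $\eps_{\mathrm{opt}}=\E\,\dtv(\phi_\theta(\cdot\mid X),\hat\phi(\cdot\mid X))$.

The effective number of actions of $p\in\Delta_K$ is $\Keff(p)=(\sum_k\sqrt{p_k})^2$, and $\Keff^*(x)$ denotes its value at $\phi^*(\cdot\mid x)$.

\section{Analysis of Neighborhood Pooling}

We first make the dimension visible in the existing bound. For uniform contexts on the cube, a ball of radius $r$ contains on average at most $n\,\mathrm{vol}_d\,r^d$ contexts, where the volume of the unit ball satisfies $\mathrm{vol}_d^{1/d}\asymp d^{-1/2}$. The best that Theorem~1 of \citet{wang2026} can give when $\Keff^*=\Kb$ is thus
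\begin{equation}\label{eq:salt}
\inf_{r>0}\Bigl\{Lr+\sqrt{\frac{\Kb}{n\,\mathrm{vol}_d\,r^d}}\Bigr\}
\asymp\sqrt d\,\Bigl(\frac{L^d\Kb}{n}\Bigr)^{1/(d+2)}.
\end{equation}
A better analysis or a better oracle radius cannot remove the need for exponentially many samples. This is the usual curse of dimensionality for local averages, in the following form.

\begin{proposition}[Pooling needs exponentially many samples]\label{prop:pool}
Let $\mu$ be uniform on $[0,1]^d$, $K=2$ and $n\le e^{d/32}$. Let $\hat\phi(k\mid x)=\sum_iw_i\one[a^i=k]$, where the weights are nonnegative, sum to one, and are functions of $x$, $X^1,\dots,X^n$ and $\Keff^*(x)$. Then $R(\hat\phi)\ge\min\{L,1\}/16$ for some $L$-Lipschitz target.
\end{proposition}

Appendix~\ref{app:pool} contains the proof. To go below constant error in this range we need different soft labels.

\section{Level-Set Aggregation}\label{sec:method}

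Our estimator fits the probability of each action by a step function whose steps are cut out by polynomials. For an integer degree $1\le D\le d$, put $\eta=16^{-D}$ and $J=2D/\eta$. Let $\cG_D$ consist of the functions on $\R^d$ of the form
\begin{equation}\label{eq:class}
g=c+h\sum_{j=1}^J\one[P_j>0],\qquad c,h\ge0,\quad\deg P_j\le D.
\end{equation}
We call $c+Jh$ the \emph{height} of $g$. Each action is fitted by minimum distance over $\cG_D$, with the height limited in proportion to the observed frequency of that action. This limit is what makes rare actions cheap. When there are enough data for degree $d$, we also divide the latent space into cells and fit within each cell. A held-out half of the sample selects the degree and the cells. Appendices~\ref{app:lemmas} and~\ref{app:main} specify these steps in full.

The role of the radius is taken by a resolution $m>0$, and two quantities describe its effect.

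\begin{definition}[Complexity and bias at resolution $m$]
Put
\[
N_d(m)=\begin{cases}1,&0<m<1,\\ (ed/m)^m,&1\le m\le d,\\ e^d(m/d)^{d/2},&m\ge d.\end{cases}
\]
Let $\tail_j(p)$ be the mass of $p$ outside its $j$ most likely actions. For a sequence $\tau(1)\ge\dots\ge\tau(K)=0$ of tail masses, put
\[
b_\tau(m)=\max_{1\le j<K}\min\Bigl\{\tau(j),\;L\sqrt{\min\{j,d\}/m}\Bigr\}.
\]
\end{definition}

\begin{theorem}[Dimension-Explicit Tradeoff]\label{thm:main}
There is an estimator $\hat\phi$, which uses only the data, $T$ and $B$, with the following property. Suppose Assumptions~\ref{ass:lip} and~\ref{ass:design} hold and $\Keff^*(x)\le\Kb$ for all $x$. Let $\tau(j)=\sup_x\tail_j(\phi^*(\cdot\mid x))$. Then for all $n,d\ge1$ and every model $\phi_\theta$,
\begin{equation}\label{eq:main}
R(\phi_\theta)\;\lesssim\;\eps_{\mathrm{opt}}+\inf_{m>0}\Bigl\{\underbrace{b_\tau(m)}_{\text{bias}}+\underbrace{\sqrt{\Kb N_d(m)/n}}_{\text{statistical error}}\Bigr\}.
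\end{equation}
The bias satisfies
\begin{equation}\label{eq:b}
b_\tau(m)\le b(m):=\min\Bigl\{L\sqrt{\frac{\min\{d,K\}}{m}},\;\Bigl(\frac{L^2\Kb}{m}\Bigr)^{1/3}\Bigr\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $\phi_\theta=\hat\phi$ bounds the risk of the soft labels themselves. The next theorem shows that balancing the two terms gives the minimax risk in every range of the parameters.

\begin{theorem}[Minimax Cost of Subjectivity]\label{thm:minimax}
Suppose Assumption~\ref{ass:design} holds with a standard $\nu$. Let $n,d\ge1$, $L>0$ and $2\le\Kb\le K$, and put $\cP_{\Kb}=\{p\in\Delta_K:\Keff(p)\le\Kb\}$. Define
\[
m(\eps)=\frac{L^2}{\eps^2}\min\Bigl\{d,K,\frac{\Kb}{\eps}\Bigr\},\qquad
\eps_n=\inf\Bigl\{\eps\in(0,1]:\ n\ge\frac{\Kb}{\eps^2}\,N_d\bigl(m(\eps)\bigr)\Bigr\},
\]
with $\inf\emptyset=1$. Then $R^*(\cP_{\Kb})\asymp\eps_n$. The estimator of Theorem~\ref{thm:main} attains the upper bound, also when $\nu$ is not standard.
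\end{theorem}

The rate has a closed form at both ends. For $ed\le n\le e^d$, let $m_n\in[1,d]$ solve $N_d(m_n)=n$. Then
\begin{equation}\label{eq:mn}
m_n\asymp\frac{\log n}{\log(ed/\log n)}.
\end{equation}

\begin{corollary}[Large samples and high dimension]\label{cor:regimes}
In the setting of Theorem~\ref{thm:minimax}:

(a) For all $n$ beyond a threshold that depends on $d,K,\Kb,L$,
\[
R^*(\cP_{\Kb})\asymp\sqrt{\frac{\min\{d,K\}}{d}}\,\Bigl(\frac{L^d\Kb}{n}\Bigr)^{1/(d+2)}.
\]

(b) If $ed\le n\le e^d$, $L\ge n^{-1/10}$ and $\Kb\le n^{1/5}$, then for every $K\ge\Kb$,
\[
R^*(\cP_{\Kb})\asymp\min\Bigl\{1,\;L\sqrt{\frac{\min\{d,K\}}{m_n}},\;\Bigl(\frac{L^2\Kb}{m_n}\Bigr)^{1/3}\Bigr\}.
\]
\end{corollary}

Appendix~\ref{app:minimax} proves the theorem and the corollary. Part (a) improves on \eqref{eq:salt} by a factor of order $d/\sqrt{\min\{d,K\}}$. Part (b) gives vanishing error in the range of Proposition~\ref{prop:pool}, provided that $L$ and $\Kb$ are bounded and $m_n\to\infty$, with no restriction on $K$.

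These results also locate the cost of subjectivity. Since $N_d(m)\le(ed)^m$, a sample of size $\Kb\eps^{-2}(ed)^{L^2\Kb/\eps^3}$ suffices for error $O(\eps)$. Conversely, for fixed small $\eps$ and large $d$ and $K$, Theorem~\ref{thm:minimax} shows that $d^{\Omega(L^2\Kb/\eps^3)}$ samples are necessary. In low dimension $\Kb$ multiplies the sample size, whereas in high dimension it multiplies the logarithm of the sample size.

\paragraph{Other measures of subjectivity.}
The subjectivity coefficient of \citet{wang2026} is defined through Shannon entropy, so it is natural to ask what an entropy bound gives. Call a nonempty $\cP\subseteq\Delta_K$ \emph{monotone} if $p\in\cP$ and $\tail_j(p')\le\tail_j(p)$ for all $j$ imply $p'\in\cP$. Sublevel sets of Shannon entropy and of all R\'enyi entropies are monotone, by Schur concavity.

\begin{theorem}[General Subjectivity Constraints]\label{thm:profile}
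Suppose Assumption~\ref{ass:design} holds with a standard $\nu$, and let $ed\le n\le e^d$. For a monotone $\cP$, put $\tau(j)=\sup_{p\in\cP}\tail_j(p)$. Then
\[
b_\tau(m_n)\lesssim R^*(\cP)\lesssim b_\tau(m_n)+\sqrt K\,n^{-1/4}.
\]
In particular, let $\cP$ be the set of distributions of entropy at most $H$, where $H\ge1$, and suppose $2\le m_n\le K\le n^{1/4}$. Then $R^*(\cP)\asymp1/\log m_n$, with constants that depend on $B$, $L$ and $H$.
\end{theorem}

The proof is in Appendix~\ref{app:profile}. For fixed $L$, three notions of low subjectivity thus have three different rates. A bounded number of actions gives $m_n^{-1/2}$. With many actions, a bounded effective number gives $m_n^{-1/3}$, and bounded entropy gives only $1/\log m_n$.

\section{Conclusion}

We determined the minimax error of learning Lipschitz response distributions from single answers, jointly in the sample size, the dimension, the smoothness, the number of actions and the effective number of actions. The optimal tradeoff is smaller than that of SALT by a power of the dimension for large samples, and it remains informative for subexponential samples. A computationally efficient estimator with the same guarantee, and one that does not need the latent map, are natural next steps.

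\begin{thebibliography}{99}
\bibitem[Berend and Kontorovich(2013)]{berend2013} D.~Berend and A.~Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. \emph{Statistics \& Probability Letters}, 2013.
\bibitem[Bizeul and Klartag(2025)]{bizeul2025} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem[Caffarelli(2000)]{caffarelli2000} L.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 2000.
\bibitem[Cohen et~al.(2020)]{cohen2020} D.~Cohen, A.~Kontorovich and G.~Wolfer. Learning discrete distributions with infinite support. arXiv:2004.12680, 2020.
\bibitem[Devroye and Lugosi(2001)]{devroye2001} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
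\bibitem[Goldenshluger and Lepski(2011)]{gl2011} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics}, 2011.
\bibitem[Hsu et~al.(2021)]{hsu2021} D.~Hsu, C.~Sanford, R.~Servedio and E.~Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. \emph{COLT}, 2021.
\bibitem[Kirszbraun(1934)]{kirszbraun1934} M.~Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 1934.
\bibitem[Klivans et~al.(2008)]{klivans2008} A.~Klivans, R.~O'Donnell and R.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem[Li et~al.(2021)]{li2021} M.~Li, M.~Neykov and S.~Balakrishnan. Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095, 2021.
\bibitem[Liu(2026)]{liu2026} Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
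\bibitem[Mazzetto(2024)]{mazzetto2024} A.~Mazzetto. An improved algorithm for learning drifting discrete distributions. arXiv:2403.05446, 2024.
\bibitem[Nelson(1973)]{nelson1973} E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 1973.
\bibitem[Pesenti et~al.(2026)]{pesenti2026} L.~Pesenti, L.~Slot and M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
\bibitem[Pisier(1986)]{pisier1986} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Mathematics} 1206, 1986.
\bibitem[Russo and Zou(2016)]{russo2016} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Stone(1982)]{stone1982} C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 1982.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
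\bibitem[Wang et~al.(2026)]{wang2026} P.~Wang, X.~Chen and J.-R.~Wen. Rethinking the evaluation and optimization of LLM-based social simulation. arXiv:2608.19689, 2026.
\bibitem[Xu and Raginsky(2017)]{xu2017} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem[Yatracos(1985)]{yatracos1985} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 1985.
\end{thebibliography}

\appendix

\section{Limitations}\label{app:limits}

The theorem of \citet{wang2026} is stated at a fixed context, whereas ours average over contexts. Averaging is necessary for a subexponential guarantee. Under the uniform law on the cube, two targets can differ by order $\min\{L,1\}$ at $x$ and agree outside the unit ball around $x$, and the sample meets this ball with probability at most $n\,\mathrm{vol}_d$.

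Assumption~\ref{ass:design} replaces their condition on neighborhood sizes and is not implied by it. It does cover unknown densities on the cube that are bounded above and below. As in their proof, answers must be draws from $\phi^*$ and not its modes. Finally, the estimator is not known to be efficiently computable and our constants are large, so we make no numerical claim about their benchmark.

\section{Related Work and Positioning}

\paragraph{Conditional distributions in fixed dimension.}
The exponent $1/(d+2)$ goes back to \citet{stone1982}. \citet{li2021} obtain minimax and adaptive rates for conditional densities that are smooth in total variation, with constants that may depend on the dimension. The role of $\sum_k\sqrt{p_k}$ in estimating one distribution is studied by \citet{berend2013} and \citet{cohen2020}, and \citet{mazzetto2024} uses it to choose a pooling window from the data. In these works it governs the statistical error. Our results show that in high dimension it also governs the bias.

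\paragraph{Lipschitz regression in high dimension.}
The closest work is \citet{bizeul2025}. For real-valued $1$-Lipschitz functions under Gaussian or uniform product laws, they show that the minimax squared risk is of order $\log d/\log n$ for $d^5\le n\le e^{c\sqrt d\log d}$. This corresponds to bounded $K$ in Corollary~\ref{cor:regimes}(b), and the possibility of learning from subexponential samples is already present there. A count of the same form as $N_d$ appears in the approximation results of \citet{hsu2021}. \citet{liu2026} treats responses of dimension $q$ under product laws with polynomially decaying variances, and finds a factor $\sqrt{\min\{q,\log n\}}$ in the root mean squared error.

Polynomial projection, applied to each action, bounds the total variation bias by $O(L\sqrt{K/m})$. For $L\asymp1$ and $n\le e^d$, this is uninformative once $K$ exceeds $\log n$. What is new here is the sharp dependence on subjectivity, including the cube-root and entropy rates, and a formula that holds for all parameters with no logarithmic gap.

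\paragraph{Techniques.}
Lemma~\ref{lem:sens} uses the rotation argument of Maurey and Pisier \citep{pisier1986}. The passage from noise sensitivity to low degree follows \citet{klivans2008}; \citet{pesenti2026} obtain $L_1$ approximation by polynomials with a logarithmic factor in the degree, which we avoid by using step functions. Minimum distance estimation is due to \citet{yatracos1985}; see also \citet{devroye2001}. Our selection step combines the conditional version of \citet{li2021} with penalized comparisons in the style of \citet{gl2011}. The lower bound uses the classical device of extending a function from a set on which it is Lipschitz, together with the information inequality of \citet{russo2016} and \citet{xu2017}.

\section{Theoretical Proofs}

We use the following standard results.
\begin{itemize}
\item[(F1)] Hypercontractivity \citep{nelson1973}. If $Z,Z'\sim\gamma$ are jointly Gaussian with cross-covariance $\rho I$ and $\rho\in[0,1]$, then $\PP(Z\in A,Z'\in A)\le\gamma(A)^{2/(1+\rho)}$. We call such a pair $\rho$-correlated.
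\item[(F2)] A class of VC dimension at most $V$ has at most $(s+1)^V$ traces on $s$ points. For independent random signs $\sigma_i$, it satisfies $\E\sup_A|\sum_{i\le s}\sigma_i\one_A(z_i)|\le C\sqrt{Vs}$ \citep{vershynin2018}.
\item[(F3)] Sudakov--Fernique \citep{vershynin2018}. If every increment of one centered Gaussian process has at most the variance of the corresponding increment of another, then its expected supremum is at most that of the other.
\item[(F4)] A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant \citep{kirszbraun1934}.
\item[(F5)] If $F(U,W)$ is centered and $s^2$-subgaussian under the product of the marginal laws of $U$ and $W$, then $\E F(U,W)\le\sqrt{2s^2I(U;W)}$ under their joint law \citep{xu2017}.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:pool} (Pooling Needs Exponentially Many Samples)}\label{app:pool}

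\begin{proof}
Let $L_0=\min\{L,1\}$, and let $c(t)$ be $t-\frac12$ clipped to $[-\frac14,\frac14]$. For $j\le d$, consider the $L$-Lipschitz target $\phi^*(1\mid x)=\frac12+L_0c(x_j)$, and let $R_j$ be the risk under it. Put $s_j=\operatorname{sign}(X_j-\frac12)\one[|X_j-\frac12|\ge\frac14]$.

Whenever $s_j\ne0$, the value $\Keff^*(X)$ under target $j$ equals one constant, which does not depend on $j$. Let $w_i$ be the weights for this constant. Jensen's inequality given the contexts yields $R_j\ge L_0\,\E[s_j(c(X_j)-\sum_iw_ic(X^i_j))]$. Summing over $j$,
\[
\frac1{L_0}\sum_jR_j\ge\frac d8-\E\max_i\sum_js_jc(X^i_j)\ge\frac d8-\frac14\sqrt{2d\log n}\ge\frac d{16}.
\]
The second inequality holds because, given $X$, each inner sum is centered and $(d/16)$-subgaussian.
\end{proof}

\subsection{Supporting Lemmas for Level-Set Aggregation}\label{app:lemmas}

The function $b_\tau$ is nonincreasing, and $b_\tau(m/C)\le\sqrt C\,b_\tau(m)$ for $C\ge1$. The function $N_d$ is nondecreasing, and $N_d(m)\ge\sqrt m$. For $m\ge1$ we have $\log N_d(m)=d\,\ell(m/d)$, where $\ell(t)=t\log(e/t)$ for $t\le1$ and $\ell(t)=1+\frac12\log t$ for $t\ge1$. We also use $\omega_v(p)=\min\{p,\sqrt{vp}\}$, which is nondecreasing and subadditive in $p\ge0$.

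\begin{lemma}[Powers of the complexity]\label{lem:growth}
For every $A\ge1$ and all sufficiently large $C$, we have $\ell(Ct)\ge A\ell(t)$ for all $t\in(0,1]$. Consequently $N_d(m)^A\le N_d(Cm)$ for all $d$ and all $0<m\le d$.
\end{lemma}

\begin{proof}
If $Ct\le1$, then $\log(e/t)\le(1+\log C)\log(e/(Ct))$, so $\ell(Ct)/\ell(t)\ge C/(1+\log C)$. If $1/C<t\le C^{-1/2}$, the ratio is at least $1/\ell(C^{-1/2})$. If $t>C^{-1/2}$, it is at least $\frac14\log C$. All three bounds tend to infinity with $C$.
\end{proof}

The next lemma is where subjectivity enters the bias.

\begin{lemma}[Tails control noise sensitivity]\label{lem:sens}
Let $\psi:\R^d\to\Delta_K$ be $L$-Lipschitz in $\dtv$, with $\tail_j(\psi(z))\le\tau(j)$ for all $z$ and $j$. If $Z,Z'$ are $(\cos\vartheta)$-correlated and $0<\vartheta\le\pi/2$, then
\[
\E\|\psi(Z)-\psi(Z')\|_1\le10\,b_\tau(\vartheta^{-2}).
\]
\end{lemma}

\begin{proof}
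Fix $j\le K$. Put $t=\tau(j)/j$ and $F_k=(\psi_k-t)_+$. At each point, at most $2j$ coordinates of $F$ are positive, and $\|\psi-F\|_1\le jt+\tau(j)=2\tau(j)$. The map $F$ is $2L$-Lipschitz into $\ell_1$, so it is differentiable almost everywhere. A nonnegative coordinate has zero derivative wherever it vanishes. Hence the Jacobian $F'(z)$ has rank at most $\min\{2j,d\}$. If $\Pi_z$ projects onto its row space, then $\|F'(z)y\|_1\le2L|\Pi_zy|$.

Let $W\sim\gamma$ be independent of $Z$, and put $Z_s=Z\cos s+W\sin s$. For each $s$, the velocity $\dot Z_s$ is standard Gaussian and independent of $Z_s$. Integrating along the path and using Fubini's theorem,
\[
\E\|F(Z_\vartheta)-F(Z_0)\|_1\le\int_0^\vartheta\E\|F'(Z_s)\dot Z_s\|_1\,ds\le2L\vartheta\sqrt{\min\{2j,d\}}.
\]
With $y_j=L\vartheta\sqrt{\min\{j,d\}}$, we obtain $\E\|\psi(Z)-\psi(Z')\|_1\le4\tau(j)+3y_j$.

Take the smallest $j$ with $\tau(j)\le y_j$. If $j\ge2$, the bound is at most $7y_j\le10y_{j-1}$, and $y_{j-1}=\min\{\tau(j-1),y_{j-1}\}\le b_\tau(\vartheta^{-2})$.

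If $j=1$, then $\tau(1)\le b_\tau(\vartheta^{-2})$, so it suffices to show $\|\psi(z)-\psi(z')\|_1\le4\tau(1)$. This is trivial when $\tau(1)\ge\frac12$. Otherwise the disjoint open sets $\{\psi_k>\frac12\}$ cover $\R^d$, and one of them is the whole space. All values of $\psi$ are then within $2\tau(1)$ of the same point mass.
\end{proof}

\begin{lemma}[Approximation by step functions]\label{lem:approx}
Let $u:\R^d\to[0,1]$ be measurable, and let $\delta=\E|u(Z)-u(Z')|$ for an $e^{-1/D}$-correlated pair. There is $g\in\cG_D$, of some height $t_+$, such that
\[
\E_\gamma|u-g|\le6\delta,\qquad \eta t_+\le\E_\gamma u\le t_++\delta,\qquad \eta\sqrt{t_+}\le\E_\gamma\sqrt u.
\]
\end{lemma}

\begin{proof}
Let $\rho=e^{-1/D}$, so that $1-\rho\ge1/(2D)$. For a set $A$, put $\NS(A)=\PP(\one_A(Z)\ne\one_A(Z'))$ and $\bar\gamma(A)=\min\{\gamma(A),1-\gamma(A)\}$. If $W_i$ is the squared norm of the Hermite component of $\one_A$ of degree $i$, then $\NS(A)=2\sum_i(1-\rho^i)W_i$. We need three facts.
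\begin{itemize}
\item[(i)] If $P$ is the projection of $\one_A$ onto degrees at most $D$, then $\gamma(A\triangle\{P>\frac12\})\le4\sum_{i>D}W_i\le4\NS(A)$.
\item[(ii)] $\NS(A)\ge2(1-\rho)\gamma(A)(1-\gamma(A))\ge\bar\gamma(A)/(2D)$.
\item[(iii)] If $\bar\gamma(A)\le\eta$, then $\NS(A)\ge\bar\gamma(A)$. Indeed, for $\gamma(A)\le\eta$, (F1) gives $\PP(Z\in A,Z'\in A)\le\gamma(A)^{1+1/(4D)}\le\gamma(A)/2$. The other case follows by taking complements.
\end{itemize}

Let $A_t=\{u>t\}$, so that $\delta=\int_0^1\NS(A_t)\,dt$. Define
\[
t_-=\inf\{t\ge0:\gamma(A_t)<1-\eta\},\qquad t_+=\inf\{t\ge0:\gamma(A_t)\le\eta\}.
\]
By (iii), clipping $u$ to $[t_-,t_+]$ changes it in $L_1(\gamma)$ by
\[
\int_0^{t_-}(1-\gamma(A_t))\,dt+\int_{t_+}^1\gamma(A_t)\,dt\le\delta.
\]
In particular $\E_\gamma u\le t_++\delta$. Since $\gamma(u\ge t_+)\ge\eta$, the two lower bounds in the statement hold as well.

By (ii), $\NS(A_t)\ge1/J$ for $t_-<t<t_+$. Hence $h:=(t_+-t_-)/J\le\delta$. If $h=0$, take $g=t_+$. Otherwise divide $[t_-,t_+]$ into $J$ equal intervals, and choose $t_j$ in the $j$th interval with $\NS(A_{t_j})$ at most its average over that interval. Then $h\sum_j\NS(A_{t_j})\le\delta$, and $t_-+h\sum_j\one_{A_{t_j}}$ is within $h$ of the clipped function everywhere. Replacing each $A_{t_j}$ by the set in (i) costs at most $4\delta$ and gives an element of $\cG_D$ of height $t_+$.
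\end{proof}

\begin{lemma}[Cells]\label{lem:cells}
For each integer $q\ge1$ there is a partition of $\R^d$, up to a null set, into countably many boxes $Q$ with $\sum_Q\sqrt{\gamma(Q)}\le(100q)^{d/2}$. Each box has a $(1/q)$-Lipschitz bijection $T_Q:\R^d\to Q$ that carries $\gamma$ to $\gamma(\cdot\mid Q)$.
\end{lemma}

\begin{proof}
Taking products reduces the claim to $d=1$. Cut the line at $\pm\sqrt j$ for $j=0,1,\dots$, and divide each piece into $q$ equal open intervals. By Cauchy--Schwarz, $\sum_I\sqrt{\gamma(I)}\le2\sqrt q\sum_{j\ge0}e^{-j/4}\le10\sqrt q$. Each interval has length at most $1/q$, and the Gaussian density varies on it by a factor of at most $\sqrt e$. The quantile function of $\gamma(\cdot\mid I)$ is therefore $(\sqrt e/q)$-Lipschitz. Compose it with the Gaussian distribution function, which is $(2\pi)^{-1/2}$-Lipschitz.
\end{proof}

\paragraph{The fit for one action in one cell.}
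Suppose we observe $n$ independent pairs $(Z^i,a^i)$ with $Z^i\sim\tilde\mu$, $1/B\le d\tilde\mu/d\gamma\le B$ and $a^i\sim\psi(Z^i)$. Fix an action $k$, a degree $D$, and a cell $Q$. We also allow $Q=\R^d$ with $T_Q$ the identity. Put
\[
N=N_d(D),\qquad V=200N^{12},\qquad v=\frac{B^2V}{\eta^2n},\qquad \pi_Q=\gamma(Q).
\]
Let $Y_i=\one[Z^i\in Q,\,a^i=k]$ and $S=\frac1n\sum_iY_i$. Transport $\cG_D$ to $Q$ by $T_Q$, and extend its functions by zero outside $Q$. Call a function feasible if it has a representation of height at most $BS/(\eta\pi_Q)$.

If $\pi_Q\le v$, set $\hat f=0$. Otherwise let $\hat f$ be a feasible function that minimizes, to within $S/n$,
\[
\Gamma(g)=\sup_{A=\{g_1>g_2\}}\Bigl|\frac1n\sum_i\bigl(Y_i-g(Z^i)\bigr)\one_A(Z^i)\Bigr|,
\]
where $g_1,g_2$ range over the transported class. For measurability one may use rational parameters throughout. This does not affect the proof, since every element of the class is a pointwise limit of rational elements of no greater height.

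\begin{lemma}[Error in one cell]\label{lem:cell}
Let $u=\psi_k\circ T_Q$, and let $\delta$ be as in Lemma~\ref{lem:approx}. Then
\[
\E\int_Q|\hat f-\psi_k|\,d\tilde\mu\lesssim\pi_Q\,\delta+N^{12}\sqrt{\pi_Q/n}\;\E_\gamma\sqrt u.
\]
\end{lemma}

\begin{proof}
Write $f=\psi_k\one_Q$, $p=\E S=\int f\,d\tilde\mu$, and $\|\cdot\|$ for the norm of $L_1(\tilde\mu)$. Then $\pi_Q\E_\gamma u/B\le p\le B\pi_Q\E_\gamma u\le B\pi_Q$. We first prove
\begin{equation}\label{eq:cell}
\E\|\hat f-f\|\lesssim\pi_Q\delta+\omega_v(p).
\end{equation}
If $\pi_Q\le v$, the error is $p\le\sqrt B\,\omega_v(p)$. If $p=0$, the error is zero. Assume from now on that $\pi_Q>v$ and $p>0$.

\textbf{Size of the class.} Let $\cA$ consist of the sets $\{g_1>g_2\}\cap\{g_3>t\}$ with $t\in\R$. It contains $Q$ and all sets $\{g_1>g_2\}$. Since $N\ge e^D$, we have $J\le N^4$, $1/\eta\le N^3$ and $\binom{d+D}{D}\le(2ed/D)^D\le N^2$.

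On $s$ points, the $3J$ polynomial thresholds have at most $(s+1)^{3N^6}$ joint patterns. Given these patterns, $\{g_1>g_2\}$ is a half-plane in the two sums of indicators, and $\{g_3>t\}$ is a half-line in the third. Thus $\cA$ has at most $(s+1)^{3N^6+4}$ traces. As $\log_2(s+1)\le2\sqrt s$, its VC dimension is at most $4(7N^6)^2\le V$.

\textbf{Deviations.} Put
\[
\xi_1=\sup_{A\in\cA}\Bigl|\frac1n\sum_iY_i\one_A(Z^i)-\int_Af\,d\tilde\mu\Bigr|,\qquad
\xi_2=\sup_{A\in\cA}\Bigl|\frac1n\sum_i\one_A(Z^i)-\tilde\mu(A)\Bigr|.
\]
Symmetrize and apply (F2) to the $nS$ points with $Y_i=1$. This gives $\E\xi_1\lesssim\sqrt{Vp/n}$. Also $\xi_1\le S+p$, so $\E\xi_1\lesssim\omega_v(p)$. In the same way $\E\xi_2\lesssim\sqrt{V\pi_Q/n}$.

Replacing the first observation by an independent copy changes $\xi_2$ by at most $1/n$. Since $\pi_Q>v\ge1/n$, it follows that
\[
\E[S\xi_2]=\E[Y_1\xi_2]\le p(\E\xi_2+1/n)\lesssim p\sqrt{V\pi_Q/n}.
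\]
Hence $\xi:=\xi_1+BS\xi_2/(\eta\pi_Q)$ satisfies
\[
\E\xi\lesssim\omega_v(p)+p\sqrt{v/\pi_Q}\lesssim\omega_v(p),
\]
where the last step uses $v<\pi_Q$ and $p\le B\pi_Q$. Now let $g$ be feasible and $A=\{g_1>g_2\}$. Writing $g=\int_0^{BS/(\eta\pi_Q)}\one[g>t]\,dt$ shows that the empirical mean in $\Gamma(g)$ differs from $\int_A(f-g)\,d\tilde\mu$ by at most $\xi$.

\textbf{Comparison.} Let $g^*$ be the function of Lemma~\ref{lem:approx}, transported to $Q$. Then $\|g^*-f\|\le6B\pi_Q\delta$, and its height is $t_+\le Bp/(\eta\pi_Q)$. So $g^\circ=\min\{1,S/p\}g^*$ is feasible, and
\[
\|g^\circ-f\|\le\|g^*-f\|+|S-p|\le6B\pi_Q\delta+\xi_1.
\]
Integrating over $\{\hat f>g^\circ\}$ and $\{g^\circ>\hat f\}$, and using $\Gamma(g^\circ)\le\|g^\circ-f\|+\xi$, we get
\[
\|\hat f-g^\circ\|\le2\bigl(\Gamma(\hat f)+\Gamma(g^\circ)+2\xi\bigr)\le4\|g^\circ-f\|+8\xi+2S/n.
\]
Since $p/n\le\omega_v(p)$, taking expectations proves \eqref{eq:cell}.

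Finally, Lemma~\ref{lem:approx} gives $p\le B\pi_Q(\delta+t_+)$. By subadditivity,
\[
\omega_v(p)\lesssim\pi_Q\delta+\sqrt{v\pi_Qt_+}\le\pi_Q\delta+\eta^{-1}\sqrt{v\pi_Q}\;\E_\gamma\sqrt u.
\]
The claim follows because $\sqrt v/\eta=B\eta^{-2}\sqrt{V/n}\lesssim N^{12}/\sqrt n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Dimension-Explicit Tradeoff)}\label{app:main}

\begin{proof}
By the triangle inequality it suffices to bound $R(\hat\phi)$. The bound is trivial for $n=1$, so let $n\ge2$.

\textbf{Passing to latent factors.} Draw $Z^i$ from the conditional law of $Z\sim\gamma$ given $T(Z)=X^i$. If $T$ is injective, this is just $T^{-1}(X^i)$. The law $\tilde\mu$ of $Z^i$ has density $(d\mu/d\nu)\circ T$ with respect to $\gamma$. Given $Z^i$, the answer has law $\psi(Z^i)$, where $\psi(z)=\phi^*(\cdot\mid T(z))$ is $L$-Lipschitz. From an estimate $\hat\psi$, define $\hat\phi(\cdot\mid x)$ as the average of $\hat\psi(Z)$ given $T(Z)=x$. By Jensen's inequality, $R(\hat\phi)\le\E\int\dtv(\hat\psi,\psi)\,d\tilde\mu$.

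Use Lemma~\ref{lem:growth} to fix a universal $C_0\ge1$ with $N_d(D)^{29}\le N_d(C_0D)$ for $D\le d$. For each $m>0$ we construct $\hat\psi_m$ such that
\begin{equation}\label{eq:fixedm}
\E\int\|\hat\psi_m-\psi\|_1\,d\tilde\mu\lesssim b_\tau(m)+\sqrt{\Kb N_d(m)/n}.
\end{equation}

\textbf{Resolution $m<C_0$.} Let $\hat\psi_m$ be the empirical distribution of all answers, and let $\bar\psi=\int\psi\,d\tilde\mu$. For every $z$, subadditivity gives
\[
\E\|\hat\psi_m-\bar\psi\|_1\le2\sum_k\omega_{1/n}(\bar\psi_k)\le2\|\bar\psi-\psi(z)\|_1+2\sqrt{\Kb/n}.
\]
Lemma~\ref{lem:sens} with $\vartheta=\pi/2$ gives $\int\|\bar\psi-\psi\|_1\,d\tilde\mu\le10B^2b_\tau(4/\pi^2)\lesssim b_\tau(m)$. Integrating over $z$ proves \eqref{eq:fixedm}.

\textbf{Resolution $m\ge C_0$.} If $m<C_0d$, take $D=\lfloor m/C_0\rfloor$, $q=1$ and the single cell $\R^d$. Otherwise take $D=d$ and the cells of Lemma~\ref{lem:cells} with $q=\lfloor\sqrt{m/(C_0d)}\rfloor$. In both cases $Dq^2\ge m/(4C_0)$ and
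\begin{equation}\label{eq:count}
N_d(D)^{24}\Bigl(\sum_Q\sqrt{\pi_Q}\Bigr)^2\le N_d(m).
\end{equation}
In the first case this is immediate from the choice of $C_0$. In the second, $100\le e^5$ bounds the left side by $N_d(d)^{29}q^d\le N_d(C_0d)q^d=N_d(C_0dq^2)$.

Fit every action in every cell. This gives a nonnegative vector $\hat f(z)$. Let $\hat\psi_m=\hat f/\|\hat f\|_1$, with the uniform distribution where $\hat f=0$. Then $\|\hat\psi_m-\psi\|_1\le2\|\hat f-\psi\|_1$ at every point.

The map $\psi\circ T_Q$ is $(L/q)$-Lipschitz. If $\cos\vartheta=e^{-1/D}$, then $\vartheta^2\le2/D$, because $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$. By Lemma~\ref{lem:sens}, the numbers $\delta$ of the $K$ actions in one cell sum to at most $10b_\tau(Dq^2/2)\lesssim b_\tau(m)$. Also $\sum_k\sqrt{\psi_k}\le\sqrt{\Kb}$. Summing Lemma~\ref{lem:cell} over actions and cells and using \eqref{eq:count} proves \eqref{eq:fixedm}.

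\textbf{Selecting the resolution.} On the first $\lceil n/2\rceil$ observations, compute $\psi^j=\hat\psi_{2^{j-1}}$ for $0\le j\le\lceil2\log_2n\rceil+1$. Condition on these estimates, and put $e_j=\int\dtv(\psi^j,\psi)\,d\tilde\mu$. Let $n'=\lfloor n/2\rfloor$ and $s_j=\sqrt{(j+1)/n'}$. For $i\le j$, put $A_{ij}(z)=A_{ji}(z)=\{k:\psi^i_k(z)>\psi^j_k(z)\}$. On the remaining $n'$ observations, compute
\[
W_{ij}=\frac1{n'}\sum_l\Bigl(\sum_{k\in A_{ij}(Z^l)}\psi^j_k(Z^l)-\one[a^l\in A_{ij}(Z^l)]\Bigr),\qquad
\crit(j)=3s_j+\max_i(|W_{ij}|-s_i)_+.
\]
Let $\hat\jmath$ minimize $\crit$, and output $\hat\psi=\psi^{\hat\jmath}$.

Put $\zeta=\max_{i,j}(|W_{ij}-\E W_{ij}|-s_i-s_j)_+$. Hoeffding's inequality gives $\PP(\zeta>t)\le2e^{-n't^2/2}\sum_{i,j}e^{-(i+j+2)/2}$, so $\E\zeta\lesssim n^{-1/2}$. Since $|\E W_{ij}|\le e_j$, we have $\crit(j)\le e_j+4s_j+\zeta$. Moreover,
\[
\int\dtv(\psi^i,\psi^j)\,d\tilde\mu=|\E W_{ij}-\E W_{ji}|\le\crit(i)+\crit(j)+2\zeta.
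\]
Therefore $e_{\hat\jmath}\le3e_j+8s_j+4\zeta$ for every $j$.

As $N_d(m)\ge\sqrt m$, we have $s_j\lesssim\sqrt{N_d(2^{j-1})/n}$. Thus $\hat\psi$ satisfies \eqref{eq:fixedm} at every grid point. For $\frac12\le m\le n^2$, round $m$ down to the grid. For $m<\frac12$, use $j=0$. For $m>n^2$, the right side of \eqref{eq:fixedm} is at least one. This proves \eqref{eq:main}.

\textbf{The bound on the bias.} If $\Keff(p)\le\Kb$, every action outside the top $j$ has $\sqrt{p_k}\le\sqrt{\Kb}/j$. Hence $\tau(j)\le\Kb/j$, and
\[
\min\{\Kb/j,\;L\sqrt{j/m}\}\le(\Kb/j)^{1/3}\bigl(L\sqrt{j/m}\bigr)^{2/3}=(L^2\Kb/m)^{1/3}.
\]
The other part of \eqref{eq:b} follows from $j<K$.
\end{proof}

\subsection{Supporting Lemmas for the Lower Bounds}

In this subsection $\nu$ is standard. The hard targets are built from a Gaussian random field whose variance is spread over at least about $N_d(m)$ directions.

\begin{lemma}[Flat spectrum]\label{lem:spec}
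There is a universal $C_1$ with the following property. For $m>0$, put $\beta=C_1m/d$. The integral operator on $L_2(\nu)$ with kernel $e^{-\beta|x-y|^2/2}$ has trace one, and its eigenvalues that exceed $1/N_d(m)$ sum to at most $1/100$.
\end{lemma}

\begin{proof}
Let $\lambda_0\ge\lambda_1\ge\cdots\ge0$ be the eigenvalues for one coordinate. They sum to one, and the eigenvalues in dimension $d$ are the products $\lambda_{i_1}\cdots\lambda_{i_d}$. The case $m<1$ is therefore trivial.

Let $U,U'$ be independent copies of one coordinate. Its density and variance are at most one, and $\PP(|U-U'|\ge\frac12)\ge\frac14$. Schur's test and the inequalities $\E e^{-\beta(U-U')^2/2}\le\lambda_0$ and $\lambda_0^2\le\E e^{-\beta(U-U')^2}$ give, for a universal $c>0$,
\begin{equation}\label{eq:eig}
\lambda_0\le\sqrt{2\pi/\beta},\qquad c\min\{\beta,1\}\le1-\lambda_0\le\beta.
\end{equation}
If $m\ge d$ and $C_1\ge2\pi e^2$, then $\lambda_0^d\le1/N_d(m)$, and we are done.

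Let $1\le m<d$. Draw $i_1,\dots,i_d$ independently with probabilities $(\lambda_i)$, and put $\Sigma=-\sum_l\log\lambda_{i_l}$. We must show that $\Sigma\ge d\,\ell(m/d)$ with probability at least $0.99$.

If $\beta\ge1/e$, then \eqref{eq:eig} gives $\Sigma\ge d\max\{c/e,\frac12\log(\beta/2\pi)\}\ge c'd\,\ell(\beta)$, for a universal $c'\in(0,c/4]$. If $\beta<1/e$, the number of nonzero indices is binomial with mean at least $c\beta d\ge cC_1$. By Chebyshev's inequality, it is at least $c\beta d/2$ with probability at least $1-4/(cC_1)$. Every nonzero index has $\lambda_i\le\beta$, so on this event $\Sigma\ge\frac12c\beta d\log(1/\beta)\ge c'd\,\ell(\beta)$.

It remains to take $C_1$ so large that $4/(cC_1)\le1/100$ and, by Lemma~\ref{lem:growth}, $c'\ell(C_1t)\ge\ell(t)$ for all $t\le1$.
\end{proof}

\begin{lemma}[Hard targets]\label{lem:hard}
There is a universal $c_0>0$ with the following property. Let $M\ge1$ be an integer with $2M\le K$. Let $m>0$ and $0<\alpha\le w\le1$ satisfy
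\begin{equation}\label{eq:hard}
\alpha\le c_0L\sqrt{\min\{M,d\}/m},\qquad n\alpha^2/w\le MN_d(m)/50.
\end{equation}
Consider the $L$-Lipschitz targets that, at each context, put mass $1-w$ on action $1$ and distribute the remaining mass $w$ over actions $1,\dots,2M$. Every estimator has worst-case risk at least $\alpha/(104B)$ over these targets.
\end{lemma}

\begin{proof}
Let $N=N_d(m)$ and $\beta=C_1m/d$. Let $G:\R^d\to\R^M$ have independent coordinates, each a smooth centered Gaussian field with covariance $e^{-\beta|x-y|^2/2}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\nu;\R^M)$. Let $\clip$ denote coordinatewise clipping to $[-1,1]$.

\textbf{Local Lipschitz constant.} Put $A(x)=\sup_{|y-x|\le\beta^{-1/2}}\|G'(y)\|_{\mathrm{op}}$. We claim that
\begin{equation}\label{eq:local}
\E A(x)\le5\sqrt{\beta(M+d)}.
\end{equation}
By stationarity and scaling, take $x=0$ and $\beta=1$. Then $A(0)$ is the supremum of $s^\top G'(y)t$ over $|y|\le1$ and unit vectors $s\in\R^M$, $t\in\R^d$. In unit directions, first derivatives of a coordinate of $G$ have variance one, and second derivatives have variance at most three. An increment of the process therefore has standard deviation at most
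\[
|s-s'|+|t-t'|+\sqrt3\,|y-y'|\le\sqrt5\,\bigl(|s-s'|^2+|t-t'|^2+|y-y'|^2\bigr)^{1/2}.
\]
Comparison with a linear process by (F3) gives $\E A(0)\le\sqrt5(\sqrt M+2\sqrt d)\le5\sqrt{M+d}$.

\textbf{A globally Lipschitz field.} Let $\Lambda=2000\sqrt{\beta(M+d)}$. Then $\PP(A(x)>\Lambda)\le1/400$ for each $x$. On the set $\{A\le\Lambda\}$, the map $\clip G$ is $\Lambda$-Lipschitz. For points within distance $\beta^{-1/2}$ this follows from the definition of $A$, and for other points it follows from $2\sqrt M\le\Lambda\beta^{-1/2}$. By (F4) and a further clipping, $\clip G$ agrees on that set with a $\Lambda$-Lipschitz map $\cX\to[-1,1]^M$.

Such maps form a closed convex subset of $L_2(\nu;\R^M)$. Let $u$ be the metric projection of $\clip G$ onto this subset, which is a measurable function of $G$. Then
\begin{equation}\label{eq:proj}
\E\|u-\clip G\|^2\le4M/400=M/100.
\end{equation}

\textbf{The prior.} For $j\le M$, give actions $2j-1$ and $2j$ the masses
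\[
\frac{w+\alpha u_j(x)}{2M}\qquad\text{and}\qquad\frac{w-\alpha u_j(x)}{2M},
\]
and add $1-w$ to action $1$. The total variation distance between the values at $x$ and $y$ is
\[
\frac{\alpha}{2M}\|u(x)-u(y)\|_1\le\frac{\alpha\Lambda}{2\sqrt M}|x-y|\le1000\,\alpha\sqrt{\frac{2C_1m}{\min\{M,d\}}}\;|x-y|.
\]
The target is thus $L$-Lipschitz if $c_0$ is small enough. At each context, its $\chi^2$-divergence from the target with $u=0$ is at most $\alpha^2/w$. The same bound holds for the Kullback--Leibler divergence. Hence the mutual information between $G$ and the data is at most $n\alpha^2/w\le MN/50$.

\textbf{The field cannot be recovered.} Let $\Pi$ project each coordinate onto the eigenspaces in Lemma~\ref{lem:spec} with eigenvalue at most $1/N$. Then $\E\|G-\Pi G\|^2\le M/100$. Gaussian integration by parts gives $\E\langle G,\clip G\rangle=M\,\PP(|G_1(0)|\le1)\ge0.68M$. Since $\E\|G\|^2=M$ and $\|u\|^2\le M$, Cauchy--Schwarz and \eqref{eq:proj} yield
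\[
\E\langle\Pi G,u\rangle\ge0.68M-0.1M-0.1M=0.48M.
\]
Given an estimator $\hat\phi$, put $\hat u_j(x)=\clip\bigl((w-2M\hat\phi(2j\mid x))/\alpha\bigr)$. For each fixed map $f$ into $[-1,1]^M$, the variable $\langle\Pi G,f\rangle$ is centered Gaussian with variance at most $M/N$. By (F5) and data processing,
\[
\E\langle\Pi G,\hat u\rangle\le\sqrt{2\cdot\frac MN\cdot\frac{MN}{50}}=0.2M.
\]
Subtracting and using Cauchy--Schwarz gives $\E\|u-\hat u\|^2\ge0.28^2M\ge M/13$. Coordinates of $u-\hat u$ are at most two in absolute value, so $\E\int\|u-\hat u\|_1\,d\nu\ge M/26$. Finally, $\dtv(\hat\phi,\phi^*)\ge\frac{\alpha}{4M}\|u-\hat u\|_1$ at every context, and $\mu\ge\nu/B$. The Bayes risk is therefore at least $\alpha/(104B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (Minimax Cost of Subjectivity)}\label{app:minimax}

\begin{proof}
The function $m(\cdot)$ is the inverse of the function $b$ in \eqref{eq:b}, and $\Kb\eps^{-2}N_d(m(\eps))$ is decreasing in $\eps$.

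\textbf{Upper bound.} If $\eps_n=1$, there is nothing to prove. Otherwise, for each $\eps\in(\eps_n,1]$, both terms in the braces of \eqref{eq:main} are at most $\eps$ when $m=m(\eps)$.

\textbf{Lower bound.} Let $0<\eps<\eps_n$ and $m=m(\eps)$, so that $n<\Kb N_d(m)/\eps^2$. Put $M_*=\min\{K,\Kb/\eps\}$, which is at least $\Kb\ge2$. For a small universal $c$, take
\[
M=\lfloor M_*/2\rfloor,\qquad w=\frac{\Kb}{24M},\qquad\alpha=c\eps.
\]
Since $M_*/4\le M\le M_*/2$, we have $\eps/12\le w\le1/6$. Moreover,
\[
L\sqrt{\min\{M,d\}/m}\ge\eps/2,\qquad n\alpha^2/w\le24c^2MN_d(m).
\]
The hypotheses of Lemma~\ref{lem:hard} thus hold for small $c$. Its targets take values in $\cP_{\Kb}$, because $\Kb\ge2$ gives
\[
\sum_k\sqrt{\phi^*(k\mid x)}\le1+\sqrt{2Mw}\le\Bigl(\frac1{\sqrt2}+\frac1{\sqrt{12}}\Bigr)\sqrt{\Kb}\le\sqrt{\Kb}.
\]
Hence $R^*(\cP_{\Kb})\gtrsim\eps$. Let $\eps$ increase to $\eps_n$.
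\end{proof}

\begin{proof}[Proof of \eqref{eq:mn} and Corollary~\ref{cor:regimes}]
Put $z=ed/m_n\ge e$. Then $\log n=m_n\log z$, and $ed/\log n=z/\log z$ lies between $\sqrt z$ and $z$. This proves \eqref{eq:mn}, and also $m_n\le\log n$.

(a) Put $\chi=\sqrt{\min\{d,K\}/d}$. For all small $\eps$ we have $N_d(m(\eps))=(e\chi L/\eps)^d$. For large $n$ it follows that $\eps_n=((e\chi L)^d\Kb/n)^{1/(d+2)}$. Since $d^{-1/2}\le\chi\le1$, we have $(e\chi)^{d/(d+2)}\asymp\chi$.

(b) If $\eps<\min\{1,b(m_n)\}$, then $m(\eps)>m_n$, so $\Kb\eps^{-2}N_d(m(\eps))>n$. Hence $\eps_n\ge\min\{1,b(m_n)\}$. Conversely, Lemma~\ref{lem:growth} gives a universal $C$ with
\begin{equation}\label{eq:half}
N_d(m_n/C)\le\sqrt n.
\end{equation}
Theorem~\ref{thm:main} at $m=m_n/C$ bounds the risk by a constant times $b(m_n)+n^{-3/20}$. The second term is dominated by the first, because $b(m_n)\ge\min\{1,L\}/\sqrt{m_n}\ge n^{-1/10}/\sqrt{\log n}$.
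\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile} (General Subjectivity Constraints)}\label{app:profile}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} with $\Kb=K$, together with \eqref{eq:half}.

For the lower bound, we may assume $b_\tau(m_n)>0$. Let $j<K$ attain the maximum in its definition. Take $M=\lfloor(j+1)/2\rfloor\ge j/2$, $m=m_n$, and $w=\alpha=c\,b_\tau(m_n)$ for a small universal $c\le1/50$. Then \eqref{eq:hard} holds, because $N_d(m_n)=n$. Since $w<\tau(j)$, some $p\in\cP$ has $\tail_j(p)\ge w$. Every value $p'$ of a target in Lemma~\ref{lem:hard} has $\tail_i(p')\le w\le\tail_i(p)$ for $i\le j$, and $\tail_i(p')=0$ for $i>j$. By monotonicity $p'\in\cP$, and the lemma gives $R^*(\cP)\gtrsim b_\tau(m_n)$.

Now let $\cP$ be the set of distributions of entropy at most $H$. Every action outside the top $j$ has probability at most $1/(j+1)$, so $\tau(j)\le H/\log(j+1)$. Treating $j\le\sqrt{m_n}$ and $j>\sqrt{m_n}$ separately gives
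\[
b_\tau(m_n)\le\max\{Lm_n^{-1/4},\;2H/\log m_n\}.
\]
For the reverse inequality, take $j=\lfloor m_n/2\rfloor$. Then $2j\le K$, $j\le d$ and $L\sqrt{j/m_n}\ge L/2$. Mix the point mass at action $1$ with the uniform law on the first $2j$ actions, giving the latter the weight $t=\min\{1,(H-\log2)/\log(2j)\}$. The mixture has entropy at most $\log2+t\log(2j)\le H$, and its $j$th tail is $t/2$. Thus $b_\tau(m_n)$ is of order $1/\log m_n$, with constants depending on $L$ and $H$. The remainder $\sqrt K\,n^{-1/4}\le n^{-1/8}$ is of no larger order, because $m_n\le\log n$.
\end{proof}

\end{document}
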